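\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\PR{\mathrm{PR}}
\newcommand\HH{\mathbb{H}}
\newcommand\ER{\exists\mathbb{R}}

\begin{document}

\mainmatter

\title{Load Curves and Stability Windows of Sensor Networks with Sender and Receiver Energy Consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fourneau and Quessette found a product form for energy packet networks in which both ends of a transmission spend energy. Their ergodicity condition is checked for one set of rates at a time. We determine how far it can be turned into a condition on the arrival rate. As functions of the rate of the energy consuming arrivals, the loads of an open network are positive-real functions, like the impedances of passive circuits. Conversely, acyclic networks approximate every such function on compact intervals. It follows that ergodicity at two rates $z_0<z_1$, with all loads below $2\sqrt{z_0z_1}/(z_0+z_1)$, implies ergodicity in between, and that no larger constant works. In a line of $n$ cells, the ergodic arrival rates at the first cell can form $2^{n-1}$ disjoint intervals, and never more. For acyclic networks with rational parameters, deciding ergodicity is polynomial-time equivalent to PosSLP. Deciding whether some designated arrival rates can be chosen to make such a network ergodic is NP-hard for one rate and $\ER$-complete for arbitrarily many. The constructions use the departures without energy that the model allows.
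\end{abstract}

\section{Introduction}

Energy Packet Networks describe devices powered by intermittent sources (see for instance \cite{GeCe16}). A battery is a queue of Energy Packets (EP), which are spent to move Data Packets (DP). Fourneau and Quessette \cite{FoQu26} recently studied networks in which the receiver pays for a transmission as well as the sender. They proved that the chain is ergodic, with a product form, when a system of nonlinear flow equations has a solution whose components, the loads, are all smaller than $1$. They solve these equations in one pass for an acyclic network and bracket the solution iteratively in general. Earlier sufficient conditions for G-networks appear in \cite{GeSc92}.

This test concerns one operating point. A designer also needs to know which arrival rates the network can sustain. In a Jackson network the loads are affine in the arrival rates, so each rate has one threshold and stable rates can be found by linear programming. Here a reception drains the battery that later pays for an emission, and a cell that receives more may forward less. We ask how much of the Jackson picture survives.

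Stability is known to be non monotone in some other models. Dumas \cite{Duma97} gave a multiclass example, and Feige \cite{Feig99} built an adaptive routing network whose stable injection rates form two intervals. Numerical searches for a threshold, such as \cite{LMO16}, therefore assume monotonicity. On the algorithmic side, stability is undecidable for a class of multiclass priority networks \cite{GaKa09}, whereas the linear traffic equations of branching networks lead to a polynomial-time test \cite{BrKi12}. The negative results rely on scheduling or routing rules and do not apply to the networks of \cite{FoQu26}, which have fixed routing probabilities and independent geometric queues in steady state. We know of no earlier sharp count of stability intervals, and of no hardness result for stability, in Energy Packet Networks.

Our main result describes all possible load curves, up to uniform approximation on compact intervals. When the rate of the energy consuming arrivals varies, they are the positive-real functions of circuit theory. This gives the best possible rule for deducing ergodicity on an interval from the loads at its ends. It also gives the exact maximal number of stability intervals that reach a prescribed safety margin in a prescribed range, over networks of all sizes and topologies. We then show that lines can have exponentially many stability intervals, and that finding stable rates is hard even for acyclic networks. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time criterion can tell an acyclic network that is unstable for all values of its free arrival rates from one that can run with every load below $1\%$.

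Two ideas come from other fields. Building a positive-real function from sums and reciprocals is classical circuit synthesis \cite{Fost24,Brun31,BoDu49}. Computing with tiny signals through a Taylor expansion is a technique for $\ER$-hardness \cite{MiSc21}, and arithmetic circuits were encoded in the equations of another stochastic model in \cite{EtYa09}.

The paper is organized as follows. Section 2 recalls the model and characterizes the load curves. Section 3 derives the sharp bounds on the set of ergodic rates, and Section 4 contains the complexity results. Section 5 gives small examples. The two longer constructions are in the appendices.

\section{The model}

The network of \cite{FoQu26} has $n$ cells. Cell $i$ holds $X_i$ data packets and $Y_i$ energy packets, in queues of infinite capacity. The Markov chain has the following transitions.
\begin{itemize}
\item An EP arrives at rate $\alpha_i>0$. A non empty battery leaks an EP at rate $\beta_i\ge0$.
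\item A non empty battery spends an EP at rate $\mu_i>0$. If $X_i>0$, this emits a DP, which is sent to cell $j\neq i$ with probability $P_{ij}$ and leaves the network with probability $d_i=1-\sum_jP_{ij}$.
\item A DP offered to cell $i$, by another cell or by an external Poisson stream of rate $\lambda_i\ge0$, spends one EP of cell $i$ to enter. It is lost if $Y_i=0$.
\item Without using energy, a DP enters at rate $\psi_i\ge 0$, and a DP leaves the network from a non empty queue at rate $\phi_i\ge0$.
\end{itemize}
All networks in this paper are \emph{open}: in the graph of $P$, every cell can be reached from a source ($\lambda_i+\psi_i>0$) and can reach a sink ($\phi_i+d_i>0$).

\subsection{Flow equations}

Put $b_i=\mu_i+\beta_i$. We call $f_i=\mu_i\rho_i\omega_i$ the \emph{output} of cell $i$ and $t_i=\lambda_i+\sum_jP_{ji}f_j$ its \emph{input}. The flow equations B1 and B2 of \cite{FoQu26} read
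\begin{equation}\label{flow}
\rho_i=\frac{\psi_i+\omega_it_i}{\phi_i+\omega_i\mu_i},\qquad
\omega_i=\frac{\alpha_i}{b_i+t_i}.
\end{equation}
The $2n$ numbers $\rho_i,\omega_i$ are the \emph{loads}. We use three results of \cite{FoQu26}. A positive solution of (\ref{flow}) makes $\prod_i\rho_i^{X_i}\omega_i^{Y_i}$ an invariant measure. The chain of an open network is irreducible. It is ergodic if the loads are all smaller than $1$.

\begin{lemma}\label{criterion}
Given a positive solution of (\ref{flow}), the chain is ergodic if and only if all its loads are smaller than $1$. In that case $\rho_i$ and $\omega_i$ are the stationary probabilities of $X_i>0$ and $Y_i>0$.
\end{lemma}
Proof: Only the necessity needs an argument. The transition rates are bounded, and an irreducible recurrent chain has a single invariant measure up to a factor \cite[Section 3.5]{Norr97}. If the chain is ergodic, the product measure is therefore summable. \qed

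A cell is described by three functions of its input. Dropping the index, we have $\omega=W(t)$, $\rho=R(t)$ and $f=g(t)$, where
\[
W(t)=\frac{\alpha}{b+t},\qquad
R(t)=\frac{\psi b+(\alpha+\psi)t}{\phi b+\alpha\mu+\phi t},\qquad
g=\mu RW .
\]
Thus (\ref{flow}) is equivalent to
\begin{equation}\label{reduced}
t_i=\lambda_i+\sum_jP_{ji}\,g_j(t_j).
\end{equation}
In an acyclic network this determines the inputs in topological order. Most of our constructions use two kinds of cells.

\begin{definition}
Let $0<\eta<1$. A \emph{light cell} of speed $\kappa$ has $\alpha=\eta\kappa$, $\mu=\phi=\kappa$ and $\beta=\psi=0$. A \emph{test cell} of capacity $\mu$ has $\alpha\le\eta\mu$, $\beta=\phi=\psi=0$ and $d=1$.
\end{definition}
For every input $t>0$, a test cell has $W<\eta$ and $R=t/\mu$. A light cell has
\begin{equation}\label{light}
W<\eta,\qquad R<\eta,\qquad g(t)=\frac{\eta^2\kappa^2\,t}{(t+\kappa)(t+(1+\eta)\kappa)}.
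\end{equation}
So the output of a fast light cell is nearly proportional to $t$, and that of a slow one is nearly proportional to $1/t$. The \emph{standard cell} is the light cell with $\alpha=7$ and $\mu=\phi=9$. Its output is
\begin{equation}\label{standard}
g(t)=\frac{49\,t}{(t+9)(t+16)}=1-\frac{(t-12)^2}{(t+9)(t+16)}.
\end{equation}

\subsection{Load curves}

\begin{definition}
A \emph{family} is an open network with $\lambda_i=\lambda_i^0+\lambda_i^1z$, where $\lambda_i^0,\lambda_i^1\ge0$ and $z>0$ is a parameter. All other rates and the routing are fixed.
\end{definition}
This covers both the variation of one rate $\lambda_i$ and the scaling of all of them.

\begin{definition}
Let $\HH=\{z\in\mathbb{C}:\mathrm{Re}\,z>0\}$. The class $\PR$ of \emph{positive-real} functions consists of the holomorphic functions on $\HH$ that are real on $(0,\infty)$ and have a non negative real part.
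\end{definition}
This class is a convex cone. By the open mapping theorem its nonzero members map $\HH$ into $\HH$, so they are closed under reciprocal and composition. We use the Herglotz representation in Cauer's form \cite{Caue32}: $F\in\PR$ if and only if
\begin{equation}\label{herglotz}
F(z)=\int_{[0,1]}k_s(z)\,d\sigma(s),\qquad k_s(z)=\frac{1}{sz+(1-s)/z},
\end{equation}
for a finite non negative measure $\sigma$. For $z_0>0$, a bound on $F(z_0)$ bounds the mass of $\sigma$. By Montel's theorem, each set $\{F\in\PR:F(z_0)\le M\}$ is therefore compact for locally uniform convergence.

\begin{property}\label{cell}
For every cell:
\begin{enumerate}
\item $W$, $R$ and $g$ belong to $\PR$ and have no pole in the closure of $\HH$;
\item on $(0,\infty)$, $W$ is decreasing, $R$ is increasing, $g\le\alpha+\psi$, and $1/g$ is convex.
\end{enumerate}
\end{property}
Proof: The poles are real and negative. With $A=\phi b+\alpha\mu>0$ we have $R=\psi b/(A+\phi t)+(\alpha+\psi)/(\phi+A/t)$. Hence $R$, like $W$, belongs to $\PR$. Since $(\alpha+\psi)A>\psi b\phi$, the function $R$ is increasing and concave. Equations (\ref{flow}) give the relation $bW+\phi R+g=\alpha+\psi$, already noted in \cite{FoQu26}. It bounds $g$, and after division by $g=\mu RW$ it becomes
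\[
\frac{\alpha+\psi}{g}=1+\frac{b}{\mu R}+\frac{\phi}{\mu W}.
\]
Each term on the right is positive-real and is convex on $(0,\infty)$. \qed

\begin{theorem}\label{necessary}
For every family, with any topology, there are nonzero functions $\rho_i,\omega_i\in\PR$ whose values solve (\ref{flow}) for every $z>0$.
\end{theorem}
Proof: Let $\mathcal K$ be the set of $(t_1,\dots,t_n)\in\PR^n$ such that
\[
t_i(1)\le\lambda_i^0+\lambda_i^1+\sum_jP_{ji}(\alpha_j+\psi_j)\quad\text{for all }i.
\]
It is non empty, convex and compact. By Property \ref{cell}, the right-hand side of (\ref{reduced}) maps $\mathcal K$ into itself (if $t_j=0$, then $g_j\circ t_j$ is a non negative constant). This map is continuous, because $g_j$ is uniformly continuous on bounded subsets of the closure of $\HH$. The Schauder--Tychonoff theorem gives a fixed point. Put $\rho_i=R_i\circ t_i$ and $\omega_i=W_i\circ t_i$. Clearly $\omega_i\ne0$. We have $\rho_i\neq0$ as soon as $\psi_i>0$ or $t_i\neq0$. This holds at the sources and passes along every arc, so it holds at every cell. \qed

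By Lemma \ref{criterion}, these functions decide ergodicity at every $z$, and they are the stationary probabilities of non empty queues wherever the chain is ergodic. The next theorem shows that the class $\PR$ cannot be replaced by a smaller closed class. Its proof is in Appendix A.

\begin{theorem}\label{synthesis}
Let $F_1,\dots,F_q\in\PR$, let $I\subset(0,\infty)$ be a compact interval, and let $0<\eta<1$. There is an acyclic family, whose only source has $\lambda_1=z$, with cells $o_1,\dots,o_q$ such that
\[
|\rho_{o_l}(z)-F_l(z)|<\eta\qquad(z\in I,\ 1\le l\le q).
\]
All its other loads are smaller than $\eta$ for every $z>0$, and every path has at most four cells. If $q=1$ and $F_1$ is a positive multiple of some $k_s$, four cells suffice in total.
\end{theorem}

\begin{corollary}
Let $I\subset(0,\infty)$ be a compact interval. A function $F:I\to(0,1)$ is a uniform limit of DP load curves of families that are ergodic on $I$ if and only if it is the restriction of a positive-real function.
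\end{corollary}
Proof: Necessity follows from Theorem \ref{necessary} and the compactness of $\{F\in\PR:F(z_0)\le1\}$ for $z_0\in I$. For sufficiency, apply Theorem \ref{synthesis} with arbitrarily small $\eta<1-\max_IF$. \qed

\section{Ergodicity}

\begin{definition}
A \emph{window} of a family is a connected component of the set of $z>0$ for which the chain is ergodic.
\end{definition}
In all the examples below, $\omega_i<1$ for every $i$ and every $z>0$. Thus it is always the load of a data queue that ends a window. We first determine when two ergodic rates must lie in the same window.

\begin{theorem}\label{gmam}
Let $0<z_0<z_1$ and $\gamma=2\sqrt{z_0z_1}/(z_0+z_1)$.
\begin{enumerate}
\item If a family is ergodic at $z_0$ and $z_1$, with all loads smaller than $\gamma$ at both points, then it is ergodic on $[z_0,z_1]$.
\item For every $r\in(\gamma,1)$, some acyclic family of four cells is ergodic at $z_0$ and $z_1$, with all loads smaller than $r$, and is not ergodic at $\sqrt{z_0z_1}$.
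\end{enumerate}
\end{theorem}
Proof: For $z\in[z_0,z_1]$ define the non negative numbers
\[
p=\frac{z_0(z_1^2-z^2)}{z(z_1^2-z_0^2)},\qquad q=\frac{z_1(z^2-z_0^2)}{z(z_1^2-z_0^2)}.
\]
They satisfy $pz_0+qz_1=z$ and $p/z_0+q/z_1=1/z$. Consequently
\[
\frac1{k_s(z)}=\frac p{k_s(z_0)}+\frac q{k_s(z_1)},\qquad
p+q=\frac{z+z_0z_1/z}{z_0+z_1}\ge\gamma .
\]
The Cauchy--Schwarz inequality gives $(p+q)^2k_s(z)\le p\,k_s(z_0)+q\,k_s(z_1)$. Integrating in (\ref{herglotz}), we get
\[
F(z)\le\max\bigl(F(z_0),F(z_1)\bigr)/\gamma\qquad\text{for every }F\in\PR .
\]
Applied to the functions of Theorem \ref{necessary}, this proves the first claim.

For the second claim, consider
\[
B_y(z)=\frac{2yz}{y^2+z^2}=\frac1{\cosh\ln(z/y)},
\]
which is a multiple of $k_s$ with $s=1/(1+y^2)$. For $y=\sqrt{z_0z_1}$ we have $B_y(y)=1$ and $B_y(z_0)=B_y(z_1)=\gamma$. Choose $\epsilon>0$ with $(1+\epsilon)\gamma<r$, and apply Theorem \ref{synthesis} to $(1+\epsilon)B_y$ on $[z_0,z_1]$ with a small $\eta$. \qed

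This yields an exact count of the windows that offer a given safety margin. The count does not depend on the size of the network.

\begin{theorem}\label{count}
Let $0<r<1$ and $L>1$. Over all families, the maximal number of windows that contain a point of $[1,L]$ at which all loads are smaller than $r$ is
\[
\left\lceil\frac{\ln L}{2\,\mathrm{arcosh}(1/r)}\right\rceil .
\]
It is attained by an acyclic family with one source.
\end{theorem}
Proof: Put $h=2\,\mathrm{arcosh}(1/r)$. In Theorem \ref{gmam} we have $1/\gamma=\cosh(\frac12\ln(z_1/z_0))$. Hence two points with all loads smaller than $r$ lie in the same window if $\ln(z_1/z_0)\le h$. If $[1,L]$ contains $N$ such points in distinct windows, then $(N-1)h<\ln L$, which is the upper bound.

Conversely, suppose $(N-1)h<\ln L$. If $N=1$, a single light cell with $\eta=r$ suffices. Otherwise put $z_j=L^{j/(N-1)}$ for $0\le j<N$, and $y_l=\sqrt{z_{l-1}z_l}$ for $1\le l<N$. Since $|\ln(z_j/y_l)|>h/2$, there is $\epsilon>0$ such that $(1+\epsilon)B_{y_l}(z_j)<r$ for all $j$ and $l$. Apply Theorem \ref{synthesis} to the functions $(1+\epsilon)B_{y_l}$ on $[1,L]$ with a small $\eta$. All loads are smaller than $r$ at each $z_j$, and one load exceeds $1$ at each $y_l$. \qed

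We now bound the number of cells instead of the margin and the range. A \emph{line} is a family in which $P_{ij}>0$ exactly when $j=i+1$, $\lambda_1=z$, and no other rate depends on $z$.

\begin{theorem}\label{line}
A line of $n$ cells has at most $2^{n-1}$ windows. This number is attained by a line with $P_{i,i+1}=1$, no leakage, and no source other than the first cell.
\end{theorem}
Proof: Let $\mathcal S_i$ be the set of inputs $t_i>0$ for which cells $i,\dots,n$ have all their loads below $1$. By Property \ref{cell}, the set $J_i=\{t>0:R_i(t)<1,\ W_i(t)<1\}$ is an interval. We have $\mathcal S_n=J_n$ and
\[
\mathcal S_i=\{t\in J_i:\ \lambda_{i+1}+P_{i,i+1}\,g_i(t)\in\mathcal S_{i+1}\}.
\]
As $1/g_i$ is convex, $(0,\infty)$ splits into at most two intervals on which $g_i$ is monotone. So $\mathcal S_i$ has at most twice as many components as $\mathcal S_{i+1}$, which proves the upper bound.

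For the example we use cells with $\alpha=\mu=\kappa$, $\phi=q\kappa$, $0<q<1$ and $\beta=\psi=0$. For $t>0$ such a cell has $W(t)<1$ and $R(t)=t/((1+q)\kappa+qt)$. Hence $J=(0,\tau)$ with $\tau=\kappa(1+q)/(1-q)>\kappa$. Moreover
\[
g(0)=0,\qquad g(\kappa)=\frac{\kappa}{2(1+2q)}>\frac\kappa6,\qquad g(\tau)=\frac{\kappa(1-q)}2 .
\]
We build the line from its end. Suppose that the ergodic set $\mathcal S$ of the current line has $N$ components and satisfies $(0,a)\subset\mathcal S\subset(0,M)$ for some $a,M>0$. This is true for one cell, with $N=1$. Put a new cell in front, with $\kappa=6M$ and with $q$ so close to $1$ that $g(\tau)<a$, and move the source to it. The new ergodic set is
\[
\mathcal S'=\{z\in(0,\tau):g(z)\in\mathcal S\}.
\]
It is bounded, it contains all small $z>0$, and it does not contain $\kappa$. Every component of $\mathcal S$ meets $(g(\tau),M)$, so it is reached by $g$ both on $(0,\kappa)$ and on $(\kappa,\tau)$. By continuity, points sent to distinct components of $\mathcal S$ lie in distinct components of $\mathcal S'$. Thus $\mathcal S'$ has at least $2N$ components. \qed

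The growth remains singly exponential for all acyclic families in which a single rate varies. Indeed, $t_i$ is then a rational function of $z$, of some degree $D_i$. Each $g_j$ has degree at most $2$, so $D_1+\dots+D_i$ at most triples at each step of the topological order after the varying source. The non constant loads therefore equal $1$ at no more than $2\sum_iD_i\le2\cdot3^{n-1}$ points, and there are at most $3^n$ windows.

\section{Limits of numerical algorithms}

In this section the network is acyclic and its parameters are rational numbers written in binary. Some of the rates $\lambda_i$ may be declared \emph{free}, in which case they can be given any positive real values. We begin with a lower bound that does not depend on loads being close to $1$.

\begin{theorem}\label{gap}
Fix a rational $\eta\in(0,1)$. It is NP-hard to distinguish between acyclic networks of the following two kinds:
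\begin{itemize}
\item for some values of the free rates, the chain is ergodic and all loads are smaller than $\eta$;
\item the chain is not ergodic for any values of the free rates.
\end{itemize}
\end{theorem}
Proof: We reduce from 3-SAT \cite{GaJo79}. Let the formula have $m$ clauses, and put $\epsilon=\eta/100$ and $c=\eta^2\epsilon^2/25$. By (\ref{light}), a light cell of speed $\theta\epsilon/5$ with input $\theta y$ has output $c\,\theta\,G(y)$, where
\[
G(y)=\frac{y}{(y+\epsilon/5)(y+(1+\eta)\epsilon/5)},\qquad
\frac1{2y}\le G(y)\le\frac1y\quad\text{for }y\ge\epsilon .
\]
We call $G(y)$ the value of the cell.

The network has layers $k=0,1,2,3$, with scales $\theta_k=(c/(m+1))^k$. The cells of layer $k\le2$ are light cells of speed $\theta_k\epsilon/5$. An arc from layer $j$ to layer $k>j$ has probability $\theta_k/(c\,\theta_j)\le1/(m+1)$. It adds $\theta_k$ times the value of its origin to the input of its end.
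\begin{itemize}
\item Layer 0 has a cell for each variable, with a free rate $z_j$ and value $u_j=G(z_j)$. It represents the positive literal.
\item Layer 1 has a cell for each variable, with $\lambda=\theta_1\epsilon$, fed by the corresponding cell of layer 0. It represents the negative literal and has value $\bar u_j=G(\epsilon+u_j)$.
\item Layer 2 has a cell for each clause, with $\lambda=\theta_2\epsilon$, fed by the cells of its literals. Its value is $G(\epsilon+\Sigma)$, where $\Sigma$ is the sum of their values.
\item Layer 3 has a test cell of capacity $\theta_3/8$ for each clause, fed by the clause cell. Its DP load is $8G(\epsilon+\Sigma)$.
\end{itemize}
No cell has more than $m+1$ successors, so $P$ is substochastic. All loads other than the DP loads of layer 3 are smaller than $\eta$.

Given a satisfying assignment, take $z_j=\epsilon$ for a true variable, so that $u_j\ge1/(2\epsilon)$. Take $z_j=1/\epsilon$ for a false one, so that $u_j\le\epsilon$ and $\bar u_j\ge1/(4\epsilon)$. Every clause has $\Sigma\ge1/(4\epsilon)$, and its test cell has a DP load of at most $32\epsilon<\eta$.

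Conversely, suppose that the chain is ergodic. Then $4/(\epsilon+\Sigma)<1$ for every clause, so $\Sigma>3$ and one of its literals has a value greater than $1$. Since $u_j\bar u_j\le u_j/(\epsilon+u_j)<1$, two opposite literals never both have this property. Making these literals true satisfies the formula. \qed

We turn to the exact problems. A \emph{straight-line program} computes a polynomial from the constant $1$ and its variables by a sequence of additions, subtractions and multiplications. PosSLP asks whether the integer computed by a program without variables is positive. It captures polynomial time with exact unit-cost arithmetic \cite{ABKM09}. The class $\ER$ consists of the problems that reduce in polynomial time to the existence of a real solution to a system of integer polynomial equations and inequalities. The following lemma is proved in Appendix B.

\begin{lemma}\label{simulation}
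From a straight-line program for $Q\in\mathbb Z[x_1,\dots,x_k]$, with $k\ge0$, one can build in polynomial time an acyclic network of standard cells and test cells, with $k$ free rates, such that:
\begin{enumerate}
\item if $Q(x)\le-1$ for some $x\in(-1,1)^k$, the chain is ergodic for some values of the free rates;
\item if $Q\ge1$ on $[-200,200]^k$, it is not ergodic for any values of the free rates.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{exact}
For acyclic networks with rational parameters:
\begin{enumerate}
\item without free rates, deciding ergodicity is PosSLP-hard under many-one reductions, and can be done in polynomial time with a PosSLP oracle;
\item with one free rate, deciding whether there is a window is NP-hard;
\item with arbitrarily many free rates, deciding whether some values make the chain ergodic is $\ER$-complete.
\end{enumerate}
\end{theorem}
Proof: \emph{Claim 1.} For a program computing an integer $N$, apply Lemma \ref{simulation} to $Q=1-2N$. In the other direction, solve (\ref{reduced}) in topological order, keeping numerators and denominators apart. Each load is then a ratio of two positive integers computed by a program of polynomial size, and one query compares it with $1$.

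\emph{Claim 2.} Deciding whether a univariate program has a real root is known to be NP-hard \cite{PeSa07}. We need a version with a gap, which we obtain from Partition \cite{GaJo79}: given positive integers $a_1,\dots,a_m$, are there signs $\sigma_j=\pm1$ with $\sum_ja_j\sigma_j=0$? Put $A=\sum_ja_j$ and $M=8mA$, and define
\begin{gather*}
y_1=2x,\qquad y_{j+1}=M(y_j^2-1),\\
Q(x)=\sum_{j=2}^{m+1}y_j^2+16m\Bigl(\sum_{j=1}^ma_jy_j\Bigr)^2-3m .
\end{gather*}
If $\sigma_j$ is the sign of $y_j$ (taken as $+1$ at zero), then $|y_j-\sigma_j|\le|y_j^2-1|=|y_{j+1}|/M$.

Suppose that signs $\sigma_j$ solve the instance. Put $y_{m+1}=0$ and, going backwards, $y_j=\sigma_j\sqrt{1+y_{j+1}/M}$. Then $y_j^2\le2$ for all $j$, and $|\sum_ja_jy_j|\le2A/M=1/(4m)$. At $x=y_1/2\in(-1,1)$ we get $Q\le2(m-1)+1-3m\le-1$.

Conversely, suppose $Q(x)<1$ for some real $x$. Each non negative term of $Q$ is then smaller than $4m$. Hence $|y_{j+1}|\le2m$ for $1\le j\le m$, and $|\sum_ja_jy_j|<1/2$. The signs of the $y_j$ satisfy $|\sum_ja_j\sigma_j|<1/2+2mA/M<1$, so they solve the instance. Lemma \ref{simulation} completes the reduction.

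\emph{Claim 3.} By Lemma \ref{criterion}, the question is whether (\ref{flow}) has a solution with positive free rates and all loads in $(0,1)$. It is therefore in $\ER$.

It is $\ER$-complete to decide whether integer polynomials $p_i$ of degree at most $2$ have a common root in the unit ball \cite{Scha13}. Add a variable $x_0$ and form
\[
q(x_0,x)=\sum_ip_i(2x)^2+\bigl(4x_0^2+4\|x\|^2-1\bigr)^2,
\]
a quartic in $k\ge2$ variables. It has a real zero exactly when the answer is yes, and its real zeros lie in $(-1,1)^k$. Let $H\ge\max(200,6k)$ bound the absolute values of its coefficients. By \cite[Theorem 1]{JPT13}, the minimum of such a quartic on $[-200,200]^k$ is either zero or at least $(16H4^k)^{-k8^k}$ in absolute value. So if $q$ has no real zero, then $q\ge2^{-2^J}$ on this box, for an explicit $J$ polynomial in the size of the instance. The polynomial $Q=2\cdot2^{2^J}q-1$ has a program of polynomial size by repeated squaring, and Lemma \ref{simulation} applies. \qed

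\section{Examples}

The first example has two cells. A standard cell with $\lambda_1=z$ sends all its output to a test cell of capacity $49/50$. By (\ref{standard}), $\rho_2<1$ is equivalent to $(z-9)(z-16)>0$. The windows are $(0,9)$ and $(16,\infty)$. In the second window the receptions drain the first battery, and the first cell emits too little to overload the second.

Next we give some values for Theorems \ref{gmam} and \ref{count}. If all loads are below $0.8$ at rates $z$ and $4z$, the chain is ergodic at every rate in between, whatever the network. With $0.81$ in place of $0.8$, this fails for a network of four cells. Over the range $[1,1000]$, at most five windows contain a point with all loads below $0.8$, and five can occur.

The last example concerns the floating point comparisons used in \cite{FoQu26}. Take $n-1$ standard cells in series, followed by a test cell with $\alpha=7$ and $\mu=12$. Let $P_{i,i+1}=1$ and $\lambda_i=11$ for every $i$. By (\ref{standard}), the numbers $\delta_i=12-t_i$ satisfy $\delta_1=1$ and
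\[
0<\delta_{i+1}=\frac{\delta_i^2}{(21-\delta_i)(28-\delta_i)}\le\frac{\delta_i^2}{540}.
\]
The chain is ergodic, but $1-\rho_n=\delta_n/12\le540^{\,1-2^{n-1}}/12$. With four cells and integer rates at most $12$, we already have $0<1-\rho_4<10^{-20}$, so that $\rho_4$ rounds to $1$ in double precision.

\section{Conclusion}

The ergodicity condition of \cite{FoQu26} cannot be reduced to a threshold on the arrival rate, even for a line. What holds for every topology is that the load curves are positive-real, and Theorems \ref{gmam} and \ref{count} are sharp consequences of this fact.

Our constructions use cells with $\phi_i>0$; when $\phi_i=0$ the output of a cell increases with its input. The networks built for Theorem \ref{exact} have loads extremely close to $1$, unlike those of Theorem \ref{gap}. We have not characterized the dependence of the loads on the rates $\alpha_i$ or $\psi_i$. We also leave open the exact maximal number of windows of an acyclic network with one varying rate, which lies between $2^{n-1}$ and $3^n$.

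\section*{Appendix A: proof of Theorem \ref{synthesis}}

The kernel $k_s(z)$ is uniformly continuous on $[0,1]\times I$. At the cost of an error smaller than $\eta/2$, we may therefore replace each measure in (\ref{herglotz}) by a nonzero measure with finite support. So assume that
\[
F_l=\sum_{j\in A_l}w_j\,k_{s_j},\qquad w_j>0,
\]
where the $A_l$ are disjoint non empty finite sets of indices $j\ge3$. The network has light cells $1$, $2$ and $j\in\bigcup_lA_l$, and test cells $o_1,\dots,o_q$.

Fix $\delta>0$. For positive functions on $I$, write $U\approx_\delta V$ if $e^{-\delta}\le U/V\le e^\delta$. This relation is preserved by reciprocals and by nonzero combinations with non negative coefficients. Suppose that the input $t$ of a light cell is continuous and positive on $I$. By (\ref{light}), a large enough speed gives an output $f\approx_\delta c\,t$, and a small enough speed gives $f\approx_\delta c/t$. In both cases $c>0$ is a constant. We choose the parameters in the following order.
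\begin{enumerate}
\item Cell $1$ has input $z$. A large speed gives $f_1\approx_\delta c_1z$.
\item Put $P_{12}=1/2$. A small speed for cell $2$ gives $f_2\approx_{2\delta}c_2/z$.
\item For $j\in\bigcup_lA_l$ put $P_{1j}=\theta s_j/c_1$ and $P_{2j}=\theta(1-s_j)/c_2$, where $\theta>0$ is so small that rows $1$ and $2$ of $P$ have sums at most $1$. Then $t_j\approx_{2\delta}\theta/k_{s_j}$. A small speed for cell $j$ gives $f_j\approx_{3\delta}c_jk_{s_j}$.
\item For $j\in A_l$ put $P_{j,o_l}=\theta'w_j/c_j$, where $\theta'>0$ is so small that these numbers are at most $1$. Give each test cell the capacity $\theta'$. Then $\rho_{o_l}=t_{o_l}/\theta'\approx_{3\delta}F_l$.
\end{enumerate}
The $F_l$ are bounded on $I$, so the last error is smaller than $\eta/2$ when $\delta$ is small. All other loads are smaller than $\eta$ by the definition of the cells. Every cell is a sink and can be reached from cell $1$, so the network is open. The longest paths have the form $1\to2\to j\to o_l$, and a single atom needs only these four cells. \qed

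\section*{Appendix B: proof of Lemma \ref{simulation}}

\paragraph{The program.}
Represent each intermediate result as a difference of two quantities, starting from $1=(1+1)-1$ and $x_j=(x_j+1)-1$. With a linear increase in length we obtain a list
\[
v_0=1,\quad v_1=x_1,\ \dots,\ v_k=x_k,\quad v_{k+1},\ \dots,\ v_m\qquad(m>k),
\]
in which each item after $v_k$ is the sum or the product of two earlier items, and $Q=v_a-v_b$ for two indices $a,b$. On $[-200,200]^k$ an induction gives $|v_j|\le256^{2^j}\le V$, where $V=2^{2^{m+3}}$. Put $p=1/(10m)$.

\paragraph{Signals.}
In this appendix $g$ is the function (\ref{standard}). It maps $(0,\infty)$ onto $(0,1]$, and
\begin{equation}\label{slope}
g'(t)=\frac{49(144-t^2)}{(t+9)^2(t+16)^2}\in\Bigl[-1,-\frac1{200}\Bigr]\qquad\text{for }23\le t\le25 .
\end{equation}
Let $\nu=-g'(24)$, which is rational.

A \emph{signal} is an expression $s=\sum_jw_jf_j-w$ in the outputs of the standard cells already built, with rational $w_j\ge0$, $\sum_jw_j\le1$ and rational $w\in[0,1]$. Thus $|s|\le1$. A combination of signals with non negative rational coefficients of sum at most $1$ is again a signal. A new cell $i$ \emph{reads} $s$ at level $\tau\in\{12,24\}$ if $P_{ji}=pw_j$ and $\lambda_i=\tau-pw>0$. Its input is then $\tau+ps$. We use this in three ways.
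\begin{itemize}
\item A standard cell at level $12$ provides the signal $S(s)=g(12+ps)-1$.
\item A standard cell at level $24$ provides the signal $N(s)=g(24+ps)-g(24)$.
\item A test cell with $\alpha=7$ and $\mu=12$, at level $12$, has DP load $1+ps/12$. We say that it \emph{tests} $s$, and that the test passes if $s<0$.
\end{itemize}
All other loads are smaller than $7/9$. By Lemma \ref{criterion}, the chain is ergodic exactly when all tests pass.

Taylor's formula gives
\[
S(s)=-\frac{p^2s^2}{588}+O(|s|^3),\qquad N(s)=-\nu ps+O(s^2),
\]
with absolute constants. Four new cells provide the signal
\[
\Pi(s,s')=\frac12N\Bigl(S\Bigl(\frac{s+s'}2\Bigr)\Bigr)+\frac{\nu p}8\bigl(S(s)+S(s')\bigr).
\]
Its quadratic part is $\frac{\nu p^3}{8\cdot588}\bigl((s+s')^2-s^2-s'^2\bigr)=c\,ss'$, where $c=\nu p^3/2352$. Hence there is an absolute integer $C\ge1$ such that, for all signals,
\begin{equation}\label{taylor}
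|\Pi(s,s')-c\,ss'|\le C\max(|s|,|s'|)^3,\qquad|N(s)+\nu ps|\le Cs^2 .
\end{equation}

\paragraph{A small unit.}
Put $A=16CV^3/c$ and choose $K\ge1$ such that
\begin{equation}\label{K}
(2A)^{m+1}\,2^{-2^K}\le\frac12 .
\end{equation}
Since $\log_2A=3\cdot2^{m+3}+O(\log(m+1))$, one can take $K=O(m)$. A standard cell with $\lambda=12$ and no predecessor has output $1$, which gives the signal $e_0=1/2$. Let $e_{j+1}=S(e_j)$. By (\ref{standard}), $0<-e_{j+1}\le e_j^2$. Thus $e_K=-\delta$ with $0<\delta\le2^{-2^K}$.

\paragraph{The variables.}
For $1\le j\le k$, take a standard cell with a free rate and no predecessor. Its output minus $1/2$ is a signal $u_j$, which ranges over $(-1/2,1/2]$. Define $x_j=u_j/e_K$. Every point of $(-1,1)^k$ is obtained for some free rates.

We test the signals $(u_j+e_K)/2$ and $(N(u_j)+pe_K)/2$. These two tests pass exactly when $u_j<\delta$ and $N(u_j)<p\delta$. By (\ref{slope}), both pass if $|x_j|<1$, and one fails if $|x_j|>200$. In the estimates below we may therefore assume that $x\in[-200,200]^k$.

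\paragraph{The computation.}
At stage $\ell=k,\dots,m$ we have signals $s_0,\dots,s_\ell$ and a scale $E_\ell\neq0$. Their error is
\[
\Delta_\ell=\max_{j\le\ell}\,|s_j/E_\ell-v_j| .
\]
At stage $k$ we take $s_0=E_k=e_K$ and $s_j=u_j$, so that $\Delta_k=0$. From stage $\ell$ we define $E_{\ell+1}=cE_\ell^2/2$, the signals $s_j'=\frac12\Pi(s_j,s_0)$ for $j\le\ell$, and
\[
s'_{\ell+1}=\begin{cases}
\frac12\Pi(s_i,s_j)&\text{if }v_{\ell+1}=v_iv_j,\\[2pt]
\frac12\Pi(s_i,s_0)+\frac12\Pi(s_j,s_0)&\text{if }v_{\ell+1}=v_i+v_j .
\end{cases}
\]
In the second case we reuse the products already built. We have $|E_\ell|\le\delta$ at every stage, and $E_m>0$.

If $\Delta_\ell\le1$, then $|s_j|\le2V|E_\ell|$, and (\ref{taylor}) gives
\[
\Bigl|\frac{\Pi(s_i,s_j)}{2E_{\ell+1}}-v_iv_j\Bigr|\le3V\Delta_\ell+\frac{8CV^3\delta}{c}.
\]
Each new signal contains at most two such terms, so $\Delta_{\ell+1}\le A(\Delta_\ell+\delta)$. By induction and (\ref{K}),
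\[
\Delta_\ell+\delta\le(2A)^{\ell-k}\delta\le\frac12\qquad(k\le\ell\le m).
\]

Finally we test $s^*=\frac{\nu p}2s_a+\frac12N(s_b)$, formed from the signals of stage $m$. Using (\ref{taylor}) and $c\le\nu p$, we obtain
\[
\Bigl|\frac{2s^*}{\nu pE_m}-Q(x)\Bigr|\le2\Delta_m+\frac{4CV^2\delta}{\nu p}\le A(\Delta_m+\delta)\le\frac12 .
\]
The last test passes if $Q(x)\le-1$ and fails if $Q(x)\ge1$. Together with the tests on the variables, this proves both claims.

\paragraph{Size and validity.}
A stage uses at most $m+1$ products. Each product has three cells that read signals of the previous stage. Counting the tests and their auxiliary cells, no cell has more than $3(m+1)+2m+2\le10m$ successors. Each routing probability is at most $p$, so $P$ is substochastic. Every cell reads only earlier cells and is both a source and a sink, so the network is acyclic and open. It has $O(m^2)$ cells, and its parameters have $O(\log(m+1))$ bits. The numbers $\delta$ and $E_\ell$ are never written down. \qed

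\end{document}
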